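# The Exact Worst-Case Contamination of the Interaction-Weighted Estimator in Event Studies with Unbalanced Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a balanced panel, the interaction-weighted estimator of Sun and Abraham (2021) is not contaminated by treatment effects from other periods. We determine how much of this guarantee survives when only a share $\rho>0$ of a cohort is observed in every period. Parallel trends and no anticipation hold for every observation pattern, but effects may differ across patterns. Over all panel lengths and patterns, the supremum of the total negative weight in a cohort's lead or lag coefficient is an explicit function of $\rho$. It equals $2\log\frac{1+\rho}{2\rho}$ for $\rho\ge0.226$ and is always within 2 of $\sqrt{2/\rho}$. Under pure attrition, the supremum over all horizons is $\log(1/\rho)$. With spherical errors, capping a linear estimator's negative weight at $\kappa$ multiplies the treated cohort's variance by a worst-case factor of order $1+\rho^{-1}(1+\kappa)^{-3}$.

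## 1 Introduction

Sun and Abraham (2021) showed that a lead or lag coefficient in a two-way fixed effects event study can load on treatment effects from other relative periods. Their remedy gives each adoption cohort its own coefficients:

$$Y_{i,t}=\alpha_i+\lambda_t+\sum_{e\ne\infty}\sum_{\ell\ne-1}\delta_{e,\ell}\,\mathbf 1\{E_i=e\}\mathbf 1\{t-e=\ell\}+\epsilon_{i,t},\tag{1}$$

where $E_i$ is the adoption date of unit $i$. The interaction-weighted (IW) estimator averages the estimates of $\delta_{e,\ell}$ using cohort shares. They prove that it is free of contamination in a balanced panel, and their application keeps only respondents seen in all five survey waves.

Most surveys and firm registers are not balanced, yet regression (1) can be run on them without modification. Least squares then links periods through units that are observed at different times. If those units respond differently to treatment, contamination returns, even with a single treated cohort. For example, the patients most harmed by a hospitalization may be the first to leave a survey.

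Our first aim is to find exactly how large this contamination can be. We maintain parallel trends and no anticipation for every observation pattern, and measure contamination by the total negative weight that $\delta_{e,\ell}$ places on treatment effects. Let $\rho>0$ be the share of the cohort that is observed throughout. We obtain three results.

- The supremum over all panel lengths and observation patterns is finite, and we compute it for every $\rho$. It is about $0.81$ at $\rho=1/2$ and behaves like $\sqrt{2/\rho}$ as $\rho\to0$. It is the same for every lead and every lag.
- With $T+1\ge3$ periods and $\rho\le1/2$, the worst case is within absolute constants of $\min\{T,\ \rho^{-1/2},\ (\rho^{-1}\log(2+\rho T^3))^{1/3}\}$.
- If all units are present at the start and never return after leaving, leads are uncontaminated. The worst case over lags is then exactly $\log(1/\rho)$.

Our second aim is to determine how far another linear estimator can improve on (1). With spherical errors, contamination can always be reduced to order $\rho^{-1/3}$ at an arbitrarily small fixed percentage cost in variance. A rotating panel shows that no smaller order is possible at any bounded cost. We obtain the whole worst-case trade-off up to absolute constants.

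Section 2 describes the design and Section 3 bounds the contamination. Section 4 treats other estimators, Section 5 gives numerical illustrations, and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

Negative weights and contamination are analyzed by de Chaisemartin and D'Haultfœuille (2020, 2023), Sun and Abraham (2021), and Goldsmith-Pinkham, Hull and Kolesár (2024). Our Proposition 1 is a routine decomposition of the same kind. Such decompositions give the weights for a given dataset. Our contribution, in Propositions 2–5, is to solve the extremal problems over datasets and estimators.

In balanced panels with never-treated controls, regression (1) reproduces the estimator of Callaway and Sant'Anna (2021); see Wooldridge (2025) and Bhowal (2026). It is recognized that equivalences of this kind depend on balance (Baker et al., 2025). Bellégo, Benatia and Dortet-Bernadet (2025) chain short differences in incomplete panels, under assumptions that separate outcome trends from sampling. The imputation estimator of Borusyak, Jaravel and Spiess (2024) leaves the effect in each treated observation unrestricted, and so avoids the contamination studied here. We know of no earlier sharp bound for (1) in unbalanced panels.

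Our proofs use the known correspondence between two-way least squares and electrical networks (Tjur, 1991; see also Jochmans and Weidner, 2019). Reading the weights as a flow along random paths is familiar in network meta-analysis (König, Krahn and Binder, 2013; Davies et al., 2022). Kelner and Maymounkov (2009), Schild, Rao and Srivastava (2017), and Florescu et al. (2024) bound the length of electrical flows in general networks. Those bounds grow with the size of the network, as does the bound $\sqrt{(T+1)/(2\rho)}$ that Cauchy–Schwarz gives in our setting. Our main bound does not depend on $T$ and is exact.

The function that gives this bound is the value of a classical problem: selecting a monotone subsequence online (Samuels and Steele, 1981) from a sample of geometric size (Gnedin, 2000). We claim no novelty for the function, only for its role as the extremal value of a least squares problem. We derive the properties of it that we use.

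## 2 Event studies design with an unbalanced panel

Units are sampled independently from a common population, and periods run over $\mathcal T=\{0,\dots,T\}$. Unit $i$ has adoption date $E_i\in\{1,\dots,T,\infty\}$ and square-integrable potential outcomes $Y^e_{i,t}$. We see $Y_{i,t}=Y_{i,t}^{E_i}$ only for $t$ in a nonempty set $S_i\subseteq\mathcal T$, the unit's *pattern*. Units with $S_i=\mathcal T$ are *complete*.

The never-treated cohort has positive probability and serves as the control. A last-treated control is covered by discarding all periods from its adoption onward.

### 2.1 Defining treatment effects

Our building block is the average effect for a cohort, pattern and period:

$$\tau^e_{S,t}=E[Y^e_{i,t}-Y^\infty_{i,t}\mid E_i=e,\ S_i=S].$$

Averaging over patterns gives the cohort effect $CATT_{e,t-e}$ of Sun and Abraham. That average involves unobserved cells, so we ask only how far $\delta_{e,\ell}$ is from *some* convex average of the effects in period $e+\ell$.

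### 2.2 Identifying assumptions

**Assumption 1** (Parallel trends for every pattern). There are constants such that $E[Y^\infty_{i,t}\mid E_i=e,S_i=S]=\alpha_{e,S}+\lambda_t$ for all $t$ and all $(e,S)$ in the support.

**Assumption 2** (No anticipation for every pattern). $\tau^e_{S,t}=0$ for $t<e$.

**Assumption 3** (Some complete units). Every cohort, including the control, has $\rho_e=\Pr\{S_i=\mathcal T\mid E_i=e\}>0$.

Assumptions 1 and 2 imply their cohort-level counterparts in Sun and Abraham. They exclude selection on untreated trends, so any contamination is due to treatment effects alone. Our examples need only one treated cohort, and therefore also satisfy homogeneity across treated cohorts.

## 3 Estimators from the interacted regression

Fix a treated cohort $e$ and a relative period $\ell\ne-1$ with $e+\ell\in\mathcal T$. Write

$$a=e-1,\qquad b=e+\ell,\qquad \pi_S=\Pr\{S_i=S\mid E_i=e\},\qquad\rho=\pi_{\mathcal T},$$

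and drop the superscript on $\tau$. We call $(T,e,\ell,\pi)$ a *design*. Sums over $(S,t)$ run over $\pi_S>0$ and $t\in S$. From now on $\delta_{e,\ell}$ is the probability limit, with $T$ fixed, of least squares applied to (1) on all available observations.

### 3.1 Interpreting the coefficients

For $x\in\mathbb R^{\mathcal T}$, let $\bar x_S$ be the mean of $x$ over $S$, and set $(M_Sx)_t=\mathbf 1\{t\in S\}(x_t-\bar x_S)$. The matrix $L=\sum_S\pi_SM_S$ is symmetric and positive semidefinite. Since $\rho>0$, its kernel consists of the constants. Writing $\mathbf 1_t$ for a coordinate vector, define $v$ and $\omega$ by

$$Lv=\mathbf 1_b-\mathbf 1_a,\qquad\sum_tv_t=0,\qquad\omega_{S,t}=\pi_S(v_t-\bar v_S).\tag{2}$$

By construction, the array $w=\omega$ satisfies the adding-up conditions

$$\sum_tw_{S,t}=0\ \text{ for all }S,\qquad\sum_Sw_{S,t}=\mathbf 1\{t=b\}-\mathbf 1\{t=a\}\ \text{ for all }t.\tag{3}$$

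**Proposition 1.** *Under Assumptions 1–3,*

$$\delta_{e,\ell}=\sum_S\omega_{S,b}\,\tau_{S,b}+\sum_{t\ge e,\ t\ne b}\ \sum_S\omega_{S,t}\,\tau_{S,t}.\tag{4}$$

*The weights $\omega_{S,b}$ are nonnegative and sum to one.*

The first term is a convex average of own-period effects, and is zero for a lead. The second term is the contamination. By (3), it vanishes if the panel is balanced or if effects do not vary across patterns.

**Definition 1.** The *contamination* of an array $w$ satisfying (3) is

$$K(w)=\frac12\sum_{t\ge e,\ t\ne b}\ \sum_S|w_{S,t}|.$$

Thus $K(\omega)$ is the total negative weight on treatment effects. If the effects within each period lie in an interval of length $\Delta$, the largest possible absolute value of the second term in (4) is $\Delta K(\omega)$.

### 3.2 Contamination under arbitrary observation patterns

For $x\ge0$, let $m(x)$ be the expected number of independent uniform $[0,1]$ draws needed for their sum to exceed $x$. Define $V$ and $\Gamma$ by

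$$\int_0^{V(y)}m(x)\,dx=y,\qquad\Gamma(\rho)=2V\!\left(\frac{1-\rho}{2\rho}\right).$$

Lemma 3 in the Appendix gives

$$\Gamma(\rho)=2\log\frac{1+\rho}{2\rho}\quad\text{for }\rho\ge\frac1{2\exp(1)-1}\approx0.2254,$$

and $\sqrt{2/\rho}-2\le\Gamma(\rho)\le\sqrt{2/\rho}$ for all $\rho$. The following is our main result.

**Proposition 2.** *Fix $\rho\in(0,1)$ and consider designs with $\pi_{\mathcal T}=\rho$.*

1. *Every such design has $K(\omega)\le\Gamma(\rho)$.*
2. *For each $e\ge1$ and each $\ell\ge-e$ with $\ell\ne-1$, we have $\sup_{T,\pi}K(\omega)=\Gamma(\rho)$.*
3. *Suppose every pattern must be a set of consecutive periods. For each $e$, the supremum over $(T,\pi,\ell)$ is still $\Gamma(\rho)$. For each fixed $e$ and $\ell$, the supremum over $(T,\pi)$ is at least $\rho^{-1/2}-1$.*

**Corollary 1.** *Suppose Assumptions 1–3 hold and all post-treatment effects $\tau_{S,t}$ of cohort $e$ lie in $[\underline\tau,\underline\tau+\Delta]$. Then*

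$$\underline\tau-\Delta\Gamma(\rho)\le\delta_{e,\ell}\le\underline\tau+\Delta+\Delta\Gamma(\rho)\quad(\ell\ge0),\qquad|\delta_{e,\ell}|\le\Delta\Gamma(\rho)\quad(\ell\le-2).$$

*No endpoint can be improved uniformly over $T$ and $\pi$ with $\pi_{\mathcal T}=\rho$.*

Different cohorts place their weights on different cells. An IW average with cohort shares $s_e$ therefore has total negative weight at most $\sum_es_e\Gamma(\rho_e)$.

### 3.3 Contamination under a fixed panel length

The designs that approach $\Gamma(\rho)$ use very long panels. The next result shows how much length is needed.

**Proposition 3.** *Let $T\ge2$ and $0<\rho\le1/2$, and put*

$$\Phi=\min\Big\{T,\ \ \rho^{-1/2},\ \ \big(\rho^{-1}\log(2+\rho T^3)\big)^{1/3}\Big\}.$$

*The supremum of $K(\omega)$ over designs with these values of $T$ and $\rho$ lies between $\Phi/96$ and $11\Phi$.*

The worst case grows linearly in $T$ until $T$ reaches order $\rho^{-1/3}$. After that it grows as the cube root of a logarithm, until it levels off at order $\rho^{-1/2}$. We have not optimized the two constants.

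### 3.4 Contamination under attrition only

**Proposition 4.** *Suppose every pattern has the form $\{0,\dots,s\}$ and $\rho>0$. Let $q_t=\Pr\{t\in S_i\mid E_i=e\}$. Then $K(\omega)=0$ for every lead, and for $\ell\ge0$,*

$$K(\omega)\le\min\Big\{\log\frac{q_e}{q_{e+\ell}},\ \ \sum_{k=e+1}^{e+\ell}\frac1k\Big\}.$$

*Among these designs, the supremum for fixed $(e,\rho)$ is $\log(1/\rho)$. The supremum for fixed $(T,e,\ell)$ with $\ell\ge0$ is $\sum_{k=e+1}^{e+\ell}1/k$.*

The second bound is at most $\log(1+\ell/e)$. A long pre-treatment window therefore protects short horizons, however heavy the attrition.

### 3.5 Intuition for the bound

Least squares estimates the change from $a$ to $b$ by averaging over chains of within-unit comparisons. One pattern links $b$ to an intermediate period, a second links that period to another, and so on until $a$. At each treated intermediate period, the effect for one pattern is subtracted from the effect for another. The contamination $K(\omega)$ is the average number of such periods.

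Along every chain the numbers $\bar v_S$ decrease, and the complete pattern has $\bar v_{\mathcal T}=0$. From a period with $v_t>0$, the odds of moving to a pattern with $\bar v_S>0$, rather than to the complete pattern, are at most $\pi_S/\rho$.

Now imagine a player who draws patterns at random, keeps a decreasing subsequence of those with $\bar v_S>0$, and must stop on drawing a complete unit. The chain visits no more such patterns on average than the best player keeps. If their total probability is $\rho y$, that player's expected score is $V(y)$. The same argument applies at the other end of the chain, which accounts for the two factors of 2 in $\Gamma$. For sharpness, we build panels in which least squares imitates the best player.

### 3.6 Pretrend tests with late entry

Take $T=2$ and $e=2$. A share $\rho$ of the cohort is complete, and the rest enter the sample at $t=1$. For $\ell=-2$, equation (2) gives $v=\frac1{2\rho}(2,\,-1-\rho,\,-1+\rho)$. Hence

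$$\delta_{2,-2}=\frac{1-\rho}2\,\big(\tau_{\{1,2\},2}-\tau_{\mathcal T,2}\big).$$

The lead coefficient is nonzero whenever late entrants respond differently to treatment, although trends are parallel and nobody anticipates. By Proposition 4, attrition alone cannot produce such a pretrend.

## 4 Alternative estimation methods

Contamination can be removed by using only complete units. This section asks what removing some or all of it must cost.

Condition on cohorts and patterns, and let $\pi$ denote sample shares among the $N_e$ units of cohort $e$. Suppose this cohort and the control each contain a complete unit. Consider statistics $\sum_{S,t}w_{S,t}\bar Y_{S,t}$, where $\bar Y_{S,t}$ is a cell mean in cohort $e$. Conditions (3) are necessary and sufficient for such a statistic to remove arbitrary unit effects and recover the change from $a$ to $b$ in an arbitrary common path.

Suppose that errors are *spherical*: $Y_{i,t}=\alpha_i+\lambda_t+\tau_{S_i,t}+\epsilon_{i,t}$, with uncorrelated mean-zero errors of variance $\sigma^2$. The statistic then has variance $\sigma^2Q(w)/N_e$, where

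$$Q(w)=\sum_{S,t}w_{S,t}^2/\pi_S.$$

By the Gauss–Markov theorem, $\omega$ minimizes $Q$ subject to (3).

### 4.1 An estimator with capped contamination

Choose a cap $\kappa\ge0$.

**Step 1.** Minimize $Q(w)$ subject to (3), $w_{S,b}\ge0$ for all $S$, and $K(w)\le\kappa$. This is a convex program. Call its value $Q_\kappa$.

**Step 2.** Compute $\sum w_{S,t}\bar Y_{S,t}$ at the minimizer. Subtract the least squares estimate of $\lambda_b-\lambda_a$ from the control cohort.

**Step 3.** Aggregate across cohorts with the IW shares.

Under Assumptions 1 and 2, the conditional mean of the result of Step 2 is (4) with $w$ in place of $\omega$.

### 4.2 The cost of reducing contamination

**Proposition 5.** *For all $\rho\in(0,1)$ and $\kappa\ge0$,*

$$\max\Big\{1,\ \frac{1-\rho}{64\rho(1+\kappa)^3}\Big\}\ \le\ \sup\frac{Q_\kappa}{Q(\omega)}\ \le\ \min\Big\{\frac1\rho,\ \Big(1+\sqrt{\frac{27}{\rho\kappa^3}}\Big)^2\Big\},$$

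*where the supremum is over designs with $\pi_{\mathcal T}=\rho$, and the last term is read as infinite at $\kappa=0$. In particular, the supremum is within absolute constants of $1+\rho^{-1}(1+\kappa)^{-3}$. The lower bound also holds without the constraints $w_{S,b}\ge0$.*

With $\kappa=C\rho^{-1/3}$, the variance ratio is at most $(1+\sqrt{27/C^3})^2$ in every design. For small $\rho$, most of the worst-case contamination $\sqrt{2/\rho}$ therefore buys almost no precision. Caps of smaller order than $\rho^{-1/3}$ have unbounded worst-case cost.

The lower bound uses a design with one pre-treatment period, so averaging over other baseline periods cannot evade it. The ratio concerns the treated cohort's contribution to the variance. The control cohort adds the same amount to both estimators.

## 5 Numerical Illustration

Table 1 evaluates the two exact bounds. For example, at $\rho=1/2$, positive effects guarantee a positive lag coefficient if the largest is less than $2.23$ times the smallest. A ratio of $2.24$ allows a negative coefficient in some panel.

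**Table 1: Worst-case total negative weight**

| Complete share $\rho$ | 0.90 | 0.75 | 0.50 | 0.25 | 0.10 |
|---|---|---|---|---|---|
| Any patterns, $\Gamma(\rho)$ | 0.11 | 0.31 | 0.81 | 1.83 | 3.60 |
| Attrition only, $\log(1/\rho)$ | 0.11 | 0.29 | 0.69 | 1.39 | 2.30 |

Sign reversal does not require a long panel. Take five waves, with $e=1$ and $\ell=3$. One fifth of the cohort is complete, and one fifth has each of the four patterns $\{t-1,t\}$. Then $v=\frac{10}{11}(-4,-1,0,1,4)$. The negative weights in periods 1, 2 and 3 total $\frac3{11}$, $\frac1{11}$ and $\frac3{11}$, so $K(\omega)=\frac7{11}$.

Effects that all lie between 1 and 3 can therefore produce $\delta_{1,3}=-\frac3{11}$. In this design, using only complete units removes the contamination and raises $Q$ from $80/11$ to $10$.

## 6 Conclusions

Interacting relative periods with cohorts does not protect an event study against effects that vary with the observation pattern. Under parallel trends and no anticipation for every pattern, the share of complete units limits the resulting contamination, and $\Gamma(\rho)$ is the best limit that this share alone can give.

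These are worst-case results, and they do not say that contamination is large in a typical application. A researcher who runs (1) on an unbalanced panel can compute $K(\omega)$ from (2) without looking at outcomes. If it is too large, the program in Section 4 shows what reducing it would cost under spherical errors.

## References

Baker, A., B. Callaway, S. Cunningham, A. Goodman-Bacon and P. Sant'Anna (2025). "Difference-in-Differences Designs: A Practitioner's Guide." arXiv:2503.13323.

Bellégo, C., D. Benatia and V. Dortet-Bernadet (2025). "The Chained Difference-in-Differences." *Journal of Econometrics* 248.

Bhowal, S. (2026). "What Staggered Difference-in-Differences Summaries Estimate: Aggregation, Binning, and Composition." arXiv:2612.31780.

Borusyak, K., X. Jaravel and J. Spiess (2024). "Revisiting Event-Study Designs: Robust and Efficient Estimation." *Review of Economic Studies* 91.

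Callaway, B. and P. Sant'Anna (2021). "Difference-in-Differences with Multiple Time Periods." *Journal of Econometrics* 225.

Davies, A., T. Papakonstantinou, A. Nikolakopoulou, G. Rücker and T. Galla (2022). "Network Meta-Analysis and Random Walks." *Statistics in Medicine* 41.

de Chaisemartin, C. and X. D'Haultfœuille (2020). "Two-Way Fixed Effects Estimators with Heterogeneous Treatment Effects." *American Economic Review* 110.

de Chaisemartin, C. and X. D'Haultfœuille (2023). "Two-Way Fixed Effects and Differences-in-Differences Estimators with Several Treatments." *Journal of Econometrics* 236.

Florescu, C., R. Kyng, M. Probst Gutenberg and S. Sachdeva (2024). "Optimal Electrical Oblivious Routing on Expanders." arXiv:2406.07252.

Gnedin, A. (2000). "Sequential Selection of an Increasing Subsequence from a Random Sample with Geometrically Distributed Sample-Size." *IMS Lecture Notes–Monograph Series* 35, 101–109.

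Goldsmith-Pinkham, P., P. Hull and M. Kolesár (2024). "Contamination Bias in Linear Regressions." *American Economic Review* 114.

Jochmans, K. and M. Weidner (2019). "Fixed-Effect Regressions on Network Data." *Econometrica* 87.

Kelner, J. and P. Maymounkov (2009). "Electric Routing and Concurrent Flow Cutting." arXiv:0909.2859.

König, J., U. Krahn and H. Binder (2013). "Visualizing the Flow of Evidence in Network Meta-Analysis and Characterizing Mixed Treatment Comparisons." *Statistics in Medicine* 32.

Samuels, S. and J. M. Steele (1981). "Optimal Sequential Selection of a Monotone Sequence from a Random Sample." *Annals of Probability* 9.

Schild, A., S. Rao and N. Srivastava (2017). "Localization of Electrical Flows." arXiv:1708.01632.

Sun, L. and S. Abraham (2021). "Estimating Dynamic Treatment Effects in Event Studies with Heterogeneous Treatment Effects." *Journal of Econometrics* 225; arXiv:1804.05785.

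Tjur, T. (1991). "Block Designs and Electrical Networks." *Annals of Statistics* 19.

Wooldridge, J. (2025). "Two-Way Fixed Effects, the Two-Way Mundlak Regression, and Difference-in-Differences Estimators." *Empirical Economics* 69.

# Appendix

## A Notation and properties of the weights

Write $x_+=\max\{x,0\}$. If $w$ satisfies (3) and $t\ne a,b$, its entries in period $t$ sum to zero. Hence

$$\tfrac12\sum_S|w_{S,t}|\ge|w_{S',t}|\quad\text{for every pattern }S'\ni t.\tag{A.1}$$

Form a network whose nodes are the periods and the patterns. Give period $t$ the *potential* $v_t$, and pattern $S$ the potential $\bar v_S$. Draw an arrow $t\to S$ if $\omega_{S,t}>0$ and an arrow $S\to t$ if $\omega_{S,t}<0$. In either case the arrow carries flow $|\omega_{S,t}|$.

Potential strictly decreases along every arrow. By (3), net outflow is $1$ at $b$, $-1$ at $a$, and zero at every other node. Call a node *positive* or *negative* according to the sign of its potential. The complete pattern has potential zero, so $\omega_{\mathcal T,t}=\rho v_t$.

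**Lemma 1.** *No arrow enters $b$ or leaves $a$. Start a random chain at $b$, and at each node follow an outgoing arrow with probability proportional to its flow. The chain ends at $a$ and uses each arrow with probability equal to its flow. If $J_+$ and $J_-$ are the expected numbers of positive and negative patterns visited, then*

$$K(\omega)\le J_++J_-.\tag{A.2}$$

*Proof.* Let $U$ be the set of nodes with potential above $v_b$. Its net outflow is $-\mathbf 1\{a\in U\}\le0$. Every arrow between $U$ and its complement points out of $U$, so there are no such arrows. In particular, none enters $b$. The argument for $a$ is symmetric.

The chain cannot repeat a node, and by conservation it can stop only at $a$. It visits $b$ with probability one, which is the outflow of $b$. By induction in decreasing order of potential, it visits every other node with probability equal to that node's inflow, and uses every arrow with probability equal to its flow.

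A period $t\ne a,b$ is thus visited with probability $\frac12\sum_S|\omega_{S,t}|$. So $K(\omega)$ is at most the expected number of intermediate periods. On each chain, that number is the number of patterns minus one, and at most one of those patterns has potential zero. This gives (A.2). ∎

The quantities $J_+$ and $J_-$ are the total flows through positive and negative patterns. Exchanging $a$ and $b$ in (2) replaces $v$ by $-v$ and exchanges $J_+$ with $J_-$. Our bounds on $J_+$ use only (2), so they also apply to $J_-$.

**Lemma 2.** *For any $d>0$, the arrows from periods to patterns can be labeled short or long so that:*

1. *every chain contains at most $1/d$ long arrows;*
2. *for each $t$, the patterns reached from $t$ by short arrows have total probability at most $d$ under $\pi$.*

*Proof.* List all patterns as $S_1,S_2,\dots$ in nondecreasing order of potential. Let $p_j=\pi_{S_1}+\dots+\pi_{S_j}$, with $p_0=0$, and let $r(t)$ be the number of patterns with potential below $v_t$. Attach to the arrow $t\to S_j$ the interval $(p_{j-1},p_{r(t)}]$. Call the arrow short if this interval has length at most $d$.

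If the chain continues $S_j\to t'$, then $r(t')\le j-1$. The intervals along a chain are therefore disjoint subsets of $(0,1]$, which proves part 1. For part 2, take the smallest $j$ with $t\to S_j$ short. All short arrows from $t$ lead to patterns among $S_j,\dots,S_{r(t)}$, whose total probability is at most $d$. ∎

**Lemma 3.** *The function $V$ is increasing, concave and 1-Lipschitz, with $\sqrt{1+y}-1\le V(y)\le\sqrt y$. It equals $\log(1+y)$ for $y\le\exp(1)-1$, and for all $y\ge0$,*

$$V(y)=\int_0^y\big(1+V(z)-V(y)\big)_+\,dz.\tag{A.3}$$

*Proof.* The function $m$ is nondecreasing and at least one. Its integral is therefore convex with slope at least one, which gives the first three properties of the inverse $V$.

The first partial sum above $x$ lies in $(x,x+1]$, so Wald's identity gives $2x\le m(x)\le2x+2$. Integrating and inverting gives the square-root bounds. Conditioning on the first draw gives

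$$m(x)=1+\int_{(x-1)_+}^xm(u)\,du.$$

Hence $m$ is continuous, and $m(x)=\exp(x)$ on $[0,1]$. This gives the logarithmic formula. On $[1,2]$ the same equation gives $m(x)=\exp(x)-(x-1)\exp(x-1)$, which we use for the last column of Table 1.

Finally, put $x=V(y)$ and substitute $u=V(z)$. The right side of (A.3) becomes $\int_{(x-1)_+}^x(1+u-x)m(u)\,du$. This vanishes at $x=0$ and has derivative $m(x)-\int_{(x-1)_+}^xm=1$, so it equals $x$. ∎

## B Proofs of the results on the interacted regression

### Proof of Proposition 1

Given the unit indicators, the remaining regressors in (1) span all cohort-by-period indicators. So (1) amounts to a separate regression on unit and period effects in each cohort. If $\phi^e$ denotes the limiting period effects in cohort $e$, then

$$\delta_{e,\ell}=(\phi^e_b-\phi^e_a)-(\phi^\infty_b-\phi^\infty_a).$$

Let $y_{S,t}=E[Y_{i,t}\mid E_i=e,S_i=S]$. After the unit effects are removed, the normal equations converge to $L\phi^e=\sum_S\pi_SM_Sy_S$. By Assumption 3 they determine $\phi^e$ up to a constant. Therefore

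$$\phi^e_b-\phi^e_a=v^\top L\phi^e=\sum_{S,t}\omega_{S,t}\,y_{S,t}.$$

By Assumption 1, $y_{S,t}=\alpha_{e,S}+\lambda_t+\tau_{S,t}$. By (3), the last sum is $\lambda_b-\lambda_a+\sum\omega_{S,t}\tau_{S,t}$. The same calculation in the control cohort gives $\lambda_b-\lambda_a$. Assumption 2 now yields (4). The weights $\omega_{S,b}$ sum to one by (3), and are nonnegative because no arrow enters $b$. ∎

### Proof of Proposition 2

Put $B=(1-\rho)/\rho$.

**Step 1: the upper bound.** List the positive patterns as $S_1,\dots,S_n$, with potentials $0<c_1\le\dots\le c_n$. Let $y_j=(\pi_{S_1}+\dots+\pi_{S_j})/\rho$, with $y_0=0$, and let $k(t)=\#\{j:c_j<v_t\}$. For a node that the chain can visit, let $H(\cdot)$ be the expected number of positive patterns visited strictly after it. We claim that every such period satisfies

$$H(t)\le V(y_{k(t)}).\tag{B.1}$$

We use induction on $k=k(t)$. If $k=0$, no positive pattern can follow $t$, so $H(t)=0$.

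Let $k\ge1$, so that $v_t>0$. If $t\to S_j$, then $j\le k$, and any period $t'$ that follows $S_j$ has $k(t')\le j-1$. The induction hypothesis gives $H(S_j)\le V(y_{j-1})$. Conditioning on the next node gives

$$\sum_{S:\,t\to S}\omega_{S,t}\big(\mathbf 1\{\bar v_S>0\}+H(S)-H(t)\big)=0.$$

Patterns with $\bar v_S\le0$ have $H(S)=0$. They include the complete pattern, whose weight is $\rho v_t$. Each positive pattern in the sum has $0<\omega_{S_j,t}\le\pi_{S_j}v_t$. It follows that

$$\rho v_tH(t)\le\sum_{j\le k}\pi_{S_j}v_t\big(1+V(y_{j-1})-H(t)\big)_+.$$

Dividing by $\rho v_t$ and using that $V$ is increasing,

$$H(t)\le\int_0^{y_k}\big(1+V(z)-H(t)\big)_+\,dz.$$

If $H(t)>V(y_k)$, then by (A.3) the right side is at most $V(y_k)$, a contradiction. This proves (B.1).

Let $\rho B_+$ and $\rho B_-$ be the total probabilities of positive and negative patterns, so that $B_++B_-\le B$. Taking $t=b$ in (B.1) gives $J_+\le V(B_+)$. By symmetry, $J_-\le V(B_-)$. By (A.2) and the concavity and monotonicity of $V$,

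$$K(\omega)\le V(B_+)+V(B_-)\le2V(B/2)=\Gamma(\rho).$$

**Step 2: a discrete version of $V$.** Fix $y>0$ and an integer $n\ge1$, and put $h=y/n$. Let $\theta_0=0$. For $1\le i\le n$, let $\theta_i$ solve

$$\theta_i=h\sum_{0\le j<i}(1+\theta_j-\theta_i)_+.\tag{B.2}$$

The solution exists and is unique, because the right side is continuous, nonnegative and nonincreasing in $\theta_i$. Passing from $i$ to $i+1$ adds a nonnegative term to that side, so the sequence is nondecreasing. We claim that

$$\theta_n\ge V(y)-y^2/n.\tag{B.3}$$

Choose $i\in\{0,\dots,n\}$ to maximize $V(ih)-\theta_i$. For $j<i$ and $z\in[jh,(j+1)h]$, the Lipschitz property and the choice of $i$ give

$$V(z)-V(ih)\le h+V(jh)-V(ih)\le h+\theta_j-\theta_i.$$

Inserting this in (A.3) and using (B.2) gives $V(ih)\le\theta_i+ih^2\le\theta_i+y^2/n$. Since $i$ was a maximizer, (B.3) follows.

**Step 3: a ladder of patterns.** For $0\le j\le n$, let

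$$I_j=\{i:\ j<i\le n,\ \theta_i<1+\theta_j\}.$$

Fix a period $r$, the *root*, and an integer $G\ge2$. Take disjoint blocks of periods $A_n=\{r\},A_{n-1},\dots,A_0$ with $|A_i|=G^{n-i}$. The *ladder* consists of the patterns

$$S_j=A_j\cup\bigcup_{i\in I_j}A_i,\qquad0\le j<n.$$

Each receives probability $\rho h$, for a total of $\rho y$. Let $\xi^r$ solve

$$\Big(I+h\sum_jM_{S_j}\Big)\xi^r=\mathbf 1_r.\tag{B.4}$$

The matrix is positive definite, so the solution is unique. It vanishes outside the blocks, is constant on each block by symmetry, and has coordinates summing to one.

Let $u_i$ be the sum of $\xi^r$ over $A_i$. For $i\in I_j\cup\{j\}$,

$$\sum_{t\in A_i}(M_{S_j}\xi^r)_t=u_i-\frac{|A_i|}{|S_j|}\Big(u_j+\sum_{k\in I_j}u_k\Big).\tag{B.5}$$

As $G\to\infty$, the ratio $|A_i|/|S_j|$ tends to $\mathbf 1\{i=j\}$. Summing (B.4) over each block therefore gives a linear system for $u$ whose coefficients converge to those of

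$$(1+hd_i)u_i^*-h\sum_{k\in I_i}u_k^*=\mathbf 1\{i=n\},\qquad d_i=\#\{j:i\in I_j\}.\tag{B.6}$$

This system is triangular with positive diagonal, so $u\to u^*$. Multiply (B.6) by $\theta_i$ and sum over $i$. By (B.2),

$$\theta_n=\sum_iu_i^*\Big(\theta_i+h\sum_{j:\,i\in I_j}(\theta_i-\theta_j)\Big)=h\sum_id_iu_i^*=h\sum_{j<n}\sum_{k\in I_j}u_k^*.$$

Using (B.5) with $i=j$, we conclude that

$$-h\sum_{j<n}\sum_{t\in A_j}(M_{S_j}\xi^r)_t\ \longrightarrow\ \theta_n\qquad(G\to\infty).\tag{B.7}$$

**Step 4: the extremal designs.** Take two ladders on disjoint sets of periods, one rooted at $a$ and one at $b$, each with $y=B/2$. Place all non-root blocks in periods $t\ge e$ with $t\ne b$, which is possible for large $T$. Give the remaining probability $\rho$ to the complete pattern.

The vector $v=(\xi^b-\xi^a)/\rho$ sums to zero, so $M_{\mathcal T}v=v$. By (B.4) it solves (2). The weights on a ladder pattern are then $\pm h(M_{S_j}\xi^r)_t$. By (A.1), (B.7) and (B.3),

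$$\liminf_{G\to\infty}K(\omega)\ge2\theta_n\ge2V(B/2)-\frac{B^2}{2n}.$$

Letting $n\to\infty$ proves part 2.

For part 3, note that $I_j\cup\{j\}$ is a set of consecutive indices, because $\theta$ is nondecreasing. If the blocks $A_n,\dots,A_0$ are laid out consecutively forward from the root, every $S_j$ is a set of consecutive periods. Both ladders can be laid out this way once $\ell$ is so large that $b$ lies beyond the ladder rooted at $a$.

For fixed $\ell$, use a single such ladder with $y=B$, rooted at $\max\{a,b\}$. Set $\xi^r=\mathbf 1_r$ for the other root. The same argument gives a supremum of at least $V(B)\ge\rho^{-1/2}-1$. ∎

### Proof of Corollary 1

The inequalities follow from (3), (4) and Proposition 2. Any array of post-treatment effects is compatible with the assumptions, for instance with $Y^\infty_{i,t}=0$. Setting each effect to an endpoint of its range, according to the sign of its weight, attains either bound with $K(\omega)$ in place of $\Gamma(\rho)$. Part 2 of Proposition 2 then gives sharpness. ∎

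### Proof of Proposition 3

**Upper bound.** Lemma 1 gives $K(\omega)\le T-1$, and Proposition 2 gives $K(\omega)\le\sqrt{2/\rho}$. For the third term of $\Phi$, put

$$u_t=\rho v_t,\qquad\psi(u)=\log(1+Tu),\qquad\Lambda=\psi(\rho^{1/3}),\qquad R=(\Lambda/\rho)^{1/3}.$$

The sum of $u_t$ over positive periods is the flow into the complete pattern, so it is at most one. Apply Lemma 2 with $d=1/R$. The quantity $J_+$ is the total flow on arrows $t\to S$ with $\bar v_S>0$. Assign each such arrow to the first of the following classes that contains it.

1. *Arrows with $u_t>\rho^{1/3}$.* There are at most $\rho^{-1/3}$ such periods, and each has outflow at most one. The total flow is at most $\rho^{-1/3}$.

2. *Long arrows.* A chain contains at most $R$ of them, so their total flow is at most $R$.

3. *Arrows with $\psi(u_t)-\psi(\rho\bar v_S)>\Lambda/R$.* Along a chain, these decrements occupy disjoint subintervals of $[0,\Lambda]$. The total flow is again at most $R$.

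4. *The remaining arrows.* Concavity of $\psi$ gives $u_t-\rho\bar v_S\le(\Lambda/R)(u_t+1/T)$. These arrows are short, and at most $T$ periods are positive. Their total flow is at most
$$\frac1R\cdot\frac\Lambda{\rho R}\sum_{t:\,v_t>0}\Big(u_t+\frac1T\Big)\le\frac{2\Lambda}{\rho R^2}=2R.$$

Hence $J_+\le\rho^{-1/3}+4R$, and (A.2) gives $K(\omega)\le2\rho^{-1/3}+8R$. Both $\Lambda$ and $\log2$ are at most $\log(2+\rho T^3)$, and $2(\log2)^{-1/3}+8<11$. Thus $K(\omega)\le11\Phi$.

**Lower bound.** Take $e=1$ and $\ell=0$, so that $a=0$ and $b=1$.

If $\Phi<12$, give the pattern $\{1,2\}$ probability $1-\rho$. Subtracting the equations in (2) for periods 1 and 2 gives $v_1-v_2=1$. By (A.1), $K(\omega)\ge(1-\rho)/2\ge\Phi/96$.

If $\Phi\ge12$, put $k=\lfloor\Phi/12\rfloor\ge\Phi/24$ and $\gamma=32\rho k^2\le1$. Take $A_0=\{1\}$ and disjoint blocks $A_1,\dots,A_k\subseteq\{2,\dots,T\}$, with sizes $n_j=\lceil\exp(\gamma j)\rceil$.

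To see that the blocks fit, write $x=\rho T^3$. Then $\gamma k\le\frac16\log(2+x)$, and so

$$\sum_{j=1}^kn_j\le2k\exp(\gamma k)\le\frac T6\min\Big\{1,\Big(\frac{\log(2+x)}x\Big)^{1/3}\Big\}(2+x)^{1/6}\le\frac{2^{1/3}T}6\le T-1.$$

The third inequality uses the first entry of the minimum when $x\le2$, and $\log(2+x)\le\sqrt{2+x}$ when $x>2$.

Let $z_j=c\exp(-\gamma j)$, where $c$ is chosen so that $\rho\sum_{j=0}^kn_jz_j=1$. Since $c\le n_jz_j\le2c$, we have $\rho c\ge1/(2k+2)$. For $1\le j\le k$, define

$$f_j=\rho\sum_{i\ge j}n_iz_i\le1,\qquad\eta_j=\frac{n_{j-1}n_j}{n_{j-1}+n_j}(z_{j-1}-z_j)\ge\frac c2\big(1-\exp(-\gamma)\big)\ge\frac{c\gamma}4.$$

Give the pattern $S_j=A_{j-1}\cup A_j$ probability $f_j/\eta_j\le8\rho(k+1)/\gamma\le1/(2k)$. Give $\mathcal T$ probability $\rho$. Assign what remains to the pattern $\{0\}$, for which $M_S=0$.

Let $v$ equal $z_j$ on $A_j$, $-1/\rho$ at period 0, and zero elsewhere. It sums to zero. The vector $\pi_{S_j}M_{S_j}v$ sums to $f_j$ on $A_{j-1}$ and to $-f_j$ on $A_j$. With $f_{k+1}=0$, the sum of $Lv$ over $A_j$ is therefore $\rho n_jz_j-f_j+f_{j+1}=0$ for $j\ge1$, and $\rho z_0+f_1=1$ for $j=0$.

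Since $Lv$ is constant on each block and equals $\rho v$ outside the blocks, $v$ solves (2). By (A.1),

$$K(\omega)\ge\sum_{j=1}^kf_j\ge\sum_{j=1}^k\frac{k+1-j}{2k+2}=\frac k4\ge\frac\Phi{96}.\qquad∎$$

### Proof of Proposition 4

For $1\le k\le T$, let $g_k=\mathbf 1_k-\frac1k\sum_{t<k}\mathbf 1_t$. These Helmert contrasts satisfy $M_Sg_k=\mathbf 1\{k\in S\}g_k$ for every $S=\{0,\dots,s\}$. Hence $Lg_k=q_kg_k$.

Let $P_k(S)=\pi_S\mathbf 1\{k\in S\}/q_k$ be the distribution of patterns among units present at $k$. If $\mathbf 1_b-\mathbf 1_a=\sum_k\beta_kg_k$, then

$$\omega_{S,t}=\sum_k\beta_kP_k(S)(g_k)_t.$$

For a lead, only $k\le a$ appears in this expansion. All weights at $t\ge e$ then vanish, so $K(\omega)=0$.

For a lag,

$$\mathbf 1_b-\mathbf 1_a=g_b+\sum_{k=e}^{b-1}\frac{g_k}{k+1}-\frac a{a+1}\,g_a,$$

where the last term is absent if $a=0$. The weights vanish for $t>b$. For $e\le t<b$,

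$$\omega_{\cdot,t}=\frac{P_t}{t+1}-\sum_{k=t+1}^{b-1}\frac{P_k}{k(k+1)}-\frac{P_b}b=\sum_{k=t+1}^b\frac{P_{k-1}-P_k}k.\tag{B.8}$$

The first expression is a difference of two measures, each of mass $1/(t+1)$. Summing over $t$ gives $K(\omega)\le\sum_{k=e+1}^b1/k$. Since $\frac12\|P_{k-1}-P_k\|_1=1-q_k/q_{k-1}$, the second expression gives

$$K(\omega)\le\sum_{k=e+1}^b\frac{k-e}k\Big(1-\frac{q_k}{q_{k-1}}\Big)\le\log\frac{q_e}{q_b}\le\log\frac1\rho.$$

For sharpness at fixed $(T,e,\ell)$, take $q_k=\varepsilon^k$ and let $\varepsilon\to0$. Each $P_k$ tends to the point mass at $\{0,\dots,k\}$. By (B.8), $\frac12\|\omega_{\cdot,t}\|_1\to1/(t+1)$ for $e\le t<b$.

For sharpness at fixed $(e,\rho)$, take integers $n\ge1$ and $G\ge2$. Put $k_j=eG^j$ for $0\le j\le n$, and $b=T=k_n$. Let $q_k/q_{k-1}$ equal $\rho^{1/n}$ at $k_1,\dots,k_n$ and one elsewhere. For $k_{j-1}\le t<k_j$, equation (B.8) gives the pattern $\{0,\dots,k_j-1\}$ weight $(1-\rho^{1/n})/k_j$. By (A.1),

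$$K(\omega)\ge n(1-1/G)(1-\rho^{1/n}).$$

This tends to $\log(1/\rho)$ as $G,n\to\infty$. ∎

## C Proof of the result on alternative estimators

### Proof of Proposition 5

**Upper bound.** The comparison of $b$ with $a$ among complete units is feasible, with $K=0$ and $Q=2/\rho$. Cauchy–Schwarz applied to periods $a$ and $b$ in (3) gives $Q(\omega)\ge2$. Hence $Q_\kappa/Q(\omega)\le1/\rho$. This also proves the second bound when $\kappa<3$.

Now let $k=\kappa/3\ge1$, and apply Lemma 2 with $d=1/k$. Associate with a step $t\to S\to t'$ of the chain the array with $+1$ at $(S,t)$ and $-1$ at $(S,t')$. The sum of these arrays along the chain satisfies (3). By Lemma 1, its expectation is $\omega$.

Whenever the chain leaves a period by a short arrow, mark that period independently with probability $1/k$. If there are at least two marks, replace the part of the chain between the first and last marked periods by a single step through the complete pattern. Let $w$ be the expected array of the shortened chain. It satisfies (3). Also $w_{S,b}\ge0$, because $b$ occurs only at the start.

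By convexity of $K$, the value $K(w)$ is at most the expected number of intermediate periods retained. In the original chain, each of them is left by a long or a short arrow. At most $k$ are left by long arrows.

Given the chain, the expected number of short arrows up to and including the first mark is at most $k$, where all are counted if there is no mark. The same holds counting backward to the last mark. Hence $K(w)\le3k=\kappa$, and $w$ is feasible.

Write $w=w'+w''$, where $w'$ comes from retained steps and $w''$ from the inserted step. We have $|w'_{S,t}|\le|\omega_{S,t}|$, so $Q(w')\le Q(\omega)$. The array $w''$ is supported on the complete pattern, with

$$w''_{\mathcal T,t}=\Pr\{t\text{ is the first mark}\}-\Pr\{t\text{ is the last mark}\}.$$

Its absolute value is at most the probability that $t$ is marked. By Cauchy–Schwarz and Lemma 2,

$$(w''_{\mathcal T,t})^2\le\Big(\frac1k\sum_{S:\ t\to S\text{ short}}\omega_{S,t}\Big)^2\le\frac1{k^3}\sum_S\frac{\omega_{S,t}^2}{\pi_S}.$$

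Thus $Q(w'')\le Q(\omega)/(\rho k^3)$. Since $\sqrt Q$ is a norm,

$$Q_\kappa\le Q(w)\le\big(1+(\rho k^3)^{-1/2}\big)^2Q(\omega),$$

which is the second bound.

**Lower bound.** The ratio is at least one because $\omega$ minimizes $Q$. For the other bound, let $n=\lfloor2\kappa\rfloor+2$, and take $e=1$ and $b=T=n$. Give each pattern $S_t=\{t-1,t\}$, $1\le t\le n$, probability $(1-\rho)/n$. Adding up the $n$ first differences gives an array that satisfies (3), so

$$Q(\omega)\le\frac{2n^2}{1-\rho}.$$

Let $w$ satisfy (3) with $K(w)\le\kappa$. Put $f_t=w_{S_t,t}=-w_{S_t,t-1}$ and $f_0=1$. Conditions (3) force $w_{\mathcal T,t}=f_{t+1}-f_t$ for $0\le t<n$.

By (A.1), $\sum_{t=1}^{n-1}|f_t|\le\kappa<(n-1)/2$. Some $s\in\{1,\dots,n-1\}$ therefore has $|f_s|\le1/2$. By Cauchy–Schwarz,

$$Q(w)\ge\frac1\rho\sum_{t=0}^{s-1}(f_{t+1}-f_t)^2\ge\frac{(1-f_s)^2}{\rho s}\ge\frac1{4\rho n}.$$

Since $n\le2(1+\kappa)$,

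$$\frac{Q(w)}{Q(\omega)}\ge\frac{1-\rho}{8\rho n^3}\ge\frac{1-\rho}{64\rho(1+\kappa)^3}.$$

No sign constraint on $w$ was used.

For the statement about orders, use the first upper bound when $\kappa<3$ and the second otherwise. The lower bound matches because

$$1+\frac1{\rho(1+\kappa)^3}\le2+\frac{1-\rho}{\rho(1+\kappa)^3}.\qquad∎$$
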